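# A Three–Term Conjugate Gradient Method with Nearly Optimal Complexity in Stiff Curved Valleys

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study smooth, possibly nonconvex functions, bounded below, whose Hessian is the sum of a moderate part and a stiff part. The stiff part has any number of nonzero eigenvalues, all in $[K,\kappa K]$, and its range turns in a Lipschitz way. Rosenbrock's function and quadratic penalty functions of regular equality constraints are examples. We give a restarted three–term conjugate gradient method whose directions satisfy the sufficient descent condition and, except at steepest descent steps, the conjugacy condition. With a suitable restart length and arbitrary Wolfe steps, it reaches $\|\nabla f\|\le\varepsilon$ in $O((\varepsilon^{-2}+K^{1/3}\varepsilon^{-4/3})\log K)$ iterations, the other constants of the problem being fixed. A restart schedule that needs no information on $f$ costs one more logarithm. Conversely, no rule for choosing descent directions, Newton's included, can guarantee fewer than order $K^{1/3}\varepsilon^{-4/3}$ iterations for all strong Wolfe steps.

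**Keywords:** conjugate gradient method, conjugacy condition, Wolfe line search, penalty function, iteration complexity.

**AMS Subject Classification:** 49M37; 65K05; 90C30; 90C60.

## 1 Introduction

We are concerned with the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is continuously differentiable and bounded below. Its gradient is written $g(x)$, and $\|\cdot\|$ is the Euclidean or spectral norm. A line search method generates
$$x_{k+1}=x_k+s_k,\qquad s_k=\alpha_kd_k,\qquad k=1,2,\dots$$
We put $f_k=f(x_k)$, $g_k=g(x_k)$, $y_k=g_{k+1}-g_k$ and $\Delta=f_1-\inf f$. The steplength may be any $\alpha_k>0$ satisfying the Wolfe conditions
$$f_{k+1}\le f_k+\rho g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma g_k^Ts_k,\qquad 0<\rho<\sigma<1. \tag{1.1}$$
The strong Wolfe conditions also require $g_{k+1}^Ts_k\le-\sigma g_k^Ts_k$.

On a strictly convex quadratic with exact line searches, the conjugate gradient (CG) method [8] satisfies the descent and conjugacy conditions
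$$g_k^Td_k=-\|g_k\|^2, \tag{1.2}$$
$$y_{k-1}^Td_k=0. \tag{1.3}$$
Much work aims at keeping these relations for general functions and inexact steps. Zhang, Zhou and Li [21] enforced (1.2) by a third term. Dai and Liao [3] replaced the right side of (1.3) by $-tg_k^Ts_{k-1}$. Dong, Liu, He, Babaie-Kafaki and Ghanbari [6] obtained both conditions, for any $t\ge0$, in their NPRP method. Their aim was to make a cheap direction behave like the Newton direction, and they proved $\liminf\|g_k\|=0$. This leaves open whether the two conditions can give Newton-like efficiency.

A natural test is a narrow curved valley, where the Hessian has eigenvalues of size $K\gg1$ whose eigenvectors turn. The complexity bounds for nonlinear CG methods in [2, 4, 10] depend on the largest eigenvalue and grow at least like $K^{1/2}$. Luenberger [17] showed that on a penalty function with $m$ constraints, CG cycles of $m+1$ exact line searches have an asymptotic rate unaffected by the penalty parameter. Kelner et al. [11] obtained logarithmic dependence on the gaps between eigenvalue clusters, for sums of strongly convex functions acting on fixed orthogonal subspaces.

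For nonconvex functions with an $H$–Lipschitz Hessian, Doikov, Stich and Jaggi [5] removed the large eigenvalues from the complexity by computing and storing their eigenvectors; see also [15]. Their bound, like that of the cubic Newton method [19], contains the term $H^{1/2}\Delta\varepsilon^{-3/2}$. In a curved valley $H$ is of order $K$, so this term again grows like $K^{1/2}$.

In this paper we determine the dependence on $K$ up to a logarithm. Suppose that the stiff eigenvalues lie in $[K,\kappa K]$, that their subspace turns at a rate at most $M$, and that the rest of the Hessian is bounded by $L+M\|g\|$ (Assumption 3.1). We construct a three–term method based on (1.2) and (1.3). For fixed $\kappa,\rho,\sigma$ and a suitable restart length, it needs
$$O\Big(\Big(1+\frac{\Lambda\Delta}{\varepsilon^2}\Big)\ln\Big(2+\frac K\Lambda\Big)\Big),\qquad \Lambda=L+M\varepsilon+K^{1/3}(M\varepsilon)^{2/3}, \tag{1.4}$$
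iterations under every Wolfe line search. Neither $n$ nor the number of stiff eigenvalues appears, and the storage is $O(n)$. In Section 4 we prove that the last term of $\Lambda$ is unavoidable for any method that must work with all strong Wolfe steps, even if it knows $f$ completely.

## 2 Motivation and Properties

The NPRP direction is the Polak–Ribière–Polyak direction plus a combination of $g_k$ and $y_{k-1}$. For $t=0$ it is therefore the orthogonal projection of that direction onto the set defined by (1.2) and (1.3). We retain the idea of projecting, and put
$$P_k=I-\frac{y_{k-1}y_{k-1}^T}{\|y_{k-1}\|^2}.$$
Note that $y_{k-1}\ne0$ by (1.1).

Suppose that $f$ is quadratic with Hessian $A$ and that the last step was parallel to $u$. Then $y_{k-1}$ is parallel to $Au$, whatever the steplength. Hence $u\mapsto P_ku$ is a step of the minimal residual iteration [12]. Enforcing conjugacy thus damps a whole cluster of stiff components, and the line search cannot interfere. Independence of steplengths on quadratics was also exploited by Nazareth [18].

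We must secure descent without undoing this damping. For this we use the shortest residual step of Wolfe [20] and Lemaréchal [13], with a threshold:
$$S(a,b)=\begin{cases}a,& b^Ta\ge\|a\|^2/2,\\ \text{the point of least norm on the segment }[a,b],&\text{otherwise.}\end{cases}$$
In both cases $S=S(a,b)$ satisfies
$$S\in[a,b],\qquad \|S\|\le\|a\|,\qquad b^TS\ge\|S\|^2/2. \tag{2.1}$$
From the vector $u_{k-1}$ used in the last iteration we compute
$$w_k=S(u_{k-1},g_k),\qquad v_k=S(P_kw_k,P_kg_k). \tag{2.2}$$
An *iteration with the vector $u_k$* sets
$$d_k=-\frac{\|g_k\|^2}{g_k^Tu_k}\,u_k,$$
takes any step satisfying (1.1), and increases $k$ by one.

**Algorithm 2.1**

*Step 0.* Choose $x_1$, $\varepsilon>0$, $0<\rho<\sigma<1$ and positive integers $T_1,T_2,\dots$. Set $\eta=\rho/6$ and $k=j=1$. The method stops as soon as $\|g_k\|\le\varepsilon$.

*Step 1.* Make one iteration with $u_k=g_k$.

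*Step 2.* Repeat the following $T_j$ times, and then go to Step 4. Compute $v_k$ by (2.2). If $\|v_k\|\le\eta\varepsilon$, reject it and go to Step 3. Otherwise make one iteration with $u_k=v_k$.

*Step 3.* Make $T_j$ iterations with $u_k=g_k$.

*Step 4.* Increase $j$ by one and go to Step 1.

One pass through Steps 1–4 is called a *cycle*. It has at most $2T_j$ iterations.

**Theorem 1.** *Algorithm 2.1 has the following properties.*

*(a) Every direction satisfies (1.2). The directions of Step 2 lie in $\operatorname{span}\{g_k,d_{k-1},y_{k-1}\}$ and satisfy (1.3).*

*(b) At every iteration $\|u_k\|>\eta\varepsilon$, and*
$$f_k-f_{k+1}\ge\frac\rho2\|u_k\|\|s_k\|,\qquad y_k^Ts_k\ge\frac{1-\sigma}2\|u_k\|\|s_k\|. \tag{2.3}$$

*(c) If $g$ is Lipschitz with constant $L_g$, there are at most $4L_g\Delta/(\rho(1-\sigma)\eta^2\varepsilon^2)$ iterations.*

*(d) On a strictly convex quadratic with exact line searches, Steps 1 and 2 generate the linear CG directions.*

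*Proof.* The vector $v_k$ lies in the range of $P_k$. Hence $y_{k-1}^Tv_k=0$, and (2.1) gives $g_k^Tv_k=(P_kg_k)^Tv_k\ge\|v_k\|^2/2$. This proves (a) and, together with (1.1), also (b).

Since $y_k^Ts_k\le L_g\|s_k\|^2$, (2.3) gives $f_k-f_{k+1}\ge\rho(1-\sigma)\eta^2\varepsilon^2/(4L_g)$. This proves (c).

For (d), assume inductively that $g_{k-1}^Tu_{k-1}=\|u_{k-1}\|^2$. Since $g_k^Tu_{k-1}=0$, we have $g_k^Tw_k=\|w_k\|^2$, and $w_k$ is a positive multiple of
$$g_k+\frac{\|g_k\|^2}{\|u_{k-1}\|^2}u_{k-1}=g_k-\frac{\|g_k\|^2}{\|g_{k-1}\|^2}d_{k-1}.$$
This is the negative CG direction, which is orthogonal to $y_{k-1}$. Thus $v_k=w_k$. □

## 3 Convergence Analysis

Let $\Omega=\{x: f(x)\le f_1\}$, $K>0$ and $\kappa\ge1$. By a *$K$–splitting* we mean a decomposition
$$\nabla^2f(x)=A(x)+E(x),$$
where $A(x)$ is symmetric and its nonzero eigenvalues lie in $[K,\kappa K]$. The orthogonal projector onto the range of $A(x)$ is denoted by $\Pi(x)$. We treat two classes of functions.

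**Assumption 3.1.** There are $L\ge0$ and $M>0$ with the following property. On the set of points within distance $1/M$ of $\Omega$, the function $f$ is $C^2$ and has a $K$–splitting such that
$$\|E(x)\|\le L+M\|g(x)\|,\qquad \|\Pi(x)-\Pi(z)\|\le M\|x-z\|$$
whenever $z\in\Omega$ and $\|x-z\|\le1/M$. In this case $\Lambda$ is defined by (1.4).

**Assumption 3.2.** The Hessian is Lipschitz with constant $H>0$. There is $L\ge0$ such that, for each $z\in\Omega$, the eigenvalues of $\nabla^2f(z)$ lie in $[-L,L]\cup[K_z,\kappa K_z]$ for some $K_z\in(0,K]$. In this case $\Lambda=L+\sqrt{H\varepsilon}$.

Both imply a local condition at every $z\in\Omega$. Put $\theta=\min\{1,\sqrt{\Lambda/K}\}$.

**Property (V).** On the ball $\|x-z\|\le\varepsilon/\Lambda$, the function $f$ is $C^2$ and has a $K$–splitting with
$$\|\Pi(x)-\Pi(z)\|\le\theta,\qquad \|E(x)\|\le\Lambda\big(1+\theta\|g(x)\|/\varepsilon\big).$$

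Under Assumption 3.1, (V) holds because $L\le\Lambda$ and $M\varepsilon/\Lambda\le\theta$. Under Assumption 3.2 it holds with $K_z$ in place of $K$. Indeed, let $A$ be the constant matrix formed by the spectral part of $\nabla^2f(z)$ in $[K_z,\kappa K_z]$. Then $\|E(x)\|\le L+H\varepsilon/\Lambda\le\Lambda$.

The main estimate says that one cycle gains as much as a gradient step would gain if the Hessian were bounded by $\Lambda$.

**Theorem 2.** *There are constants $c_*>0$ and $C_*\ge2$, depending only on $\kappa,\rho,\sigma$, with the following property. Let cycle $j$ start at a point $z$ satisfying (V), and let $T=T_j\ge C_*\ln(2+K/\Lambda)$. If the cycle is completed, it decreases $f$ by at least $c_*\varepsilon^2/\Lambda$.*

*Proof.* We proceed in five parts. We use a large constant $B\ge2$ and a small constant $\theta_0\le1/2$, both depending only on $\kappa,\rho,\sigma$. The constants $C_i\ge1$, and those implied by $O(\cdot)$, depend only on $\kappa,\rho,\sigma$ and not on the choice of $B$ or $\theta_0$.

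*Part 1: The first iteration and a normalization.* Let $a_0=\kappa K+\Lambda+\Lambda\theta\|g(z)\|/\varepsilon$. On the ball in (V),
$$\|\nabla^2f(x)\|\le a_0+(\Lambda/\varepsilon)\|g(x)-g(z)\|.$$
Gronwall's inequality along rays gives, on that ball,
$$\|g(x)-g(z)\|\le2a_0\|x-z\|. \tag{3.1}$$
The first step $s$ of the cycle is a steepest descent step. Either $\|s\|>\varepsilon/\Lambda$, or (1.1) and (3.1) give $(1-\sigma)\|g(z)\|\le2a_0\|s\|$. Since $\|g(z)\|>\varepsilon$, in both cases $f$ decreases by at least
$$c_0\min\Big\{\frac{\|g(z)\|^2}{\kappa K},\frac{\varepsilon^2}\Lambda\Big\},\qquad c_0=\frac{\rho(1-\sigma)}6. \tag{3.2}$$
If $\theta>\theta_0$, then $K\le\Lambda/\theta_0^2$, and (3.2) proves the theorem.

Let $\theta\le\theta_0$. Suppose, for a contradiction, that the whole cycle decreases $f$ by less than $\delta=\varepsilon^2/(B^2\Lambda)$. Replace $f$ by $f(z+\sqrt{\delta/K}\,x)/\delta$ and $\varepsilon$ by $\varepsilon/\sqrt{\delta K}$. This maps the cycle to a cycle of the same algorithm. We may thus assume
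$$z=0,\qquad K=1,\qquad \Lambda=\theta^2,\qquad \varepsilon=B\theta,$$
and that the total decrease is less than $1$. The ball in (V) now has radius $B/\theta$, and on it $\|E\|\le\theta^2(1+\|g\|)$. Taking $B^2\ge1/c_0$, we get $\|g(0)\|^2\le\kappa/c_0$ from (3.2). In particular $a_0=O(1)$.

*Part 2: A cylinder containing the iterates.* Put $\Pi=\Pi(0)$, $Q=I-\Pi$ and $r=Qg(0)$. For $0\le h\le1/\theta$, let
$$Z(h)=\{x:\ \|Qx\|\le1/\theta,\ \|\Pi x\|\le h\}.$$
These convex sets lie in the ball. On $Z(1/\theta)$, (3.1) gives $\|g\|=O(1/\theta)$, and so $\|E\|=O(\theta)$.

Since $\|\Pi(x)Q\|\le\theta$, we have $\|AQ\|\le\kappa\theta$ and $\|QAQ\|\le\kappa\theta^2$. Also $p^TAp\ge\|\Pi(x)p\|^2\ge(1-\theta)^2\|p\|^2$ whenever $p=\Pi p$. For small $\theta_0$ it follows that, on $Z(1/\theta)$,
$$\|\nabla^2f\|\le2\kappa,\qquad\|\nabla^2f\,Q\|\le C_1\theta,\qquad p^T\nabla^2f\,p\ge\tfrac12\|p\|^2\ \text{ if } p=\Pi p. \tag{3.3}$$
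Integration from the origin now gives $\|g\|=O(1+h)$ on $Z(h)$. This improves the bound on $E$, so that $\|Q\nabla^2f\,Q\|=O((1+h)\theta^2)$ there. A second integration gives $\|Qg-r\|=O((1+h)\theta)$ on $Z(h)$.

Consider a point $x$ with
$$\|x\|\le1/\theta,\qquad\|r\|\|x\|\le4/\rho,\qquad f(x)\le f(0). \tag{3.4}$$
The estimates for $h=0$ give $f(Qx)\ge f(0)-O(1)$ and $\|g(Qx)\|=O(1)$. By (3.3),
$$f(0)\ge f(x)\ge f(0)-O(1)-O(1)\|\Pi x\|+\tfrac14\|\Pi x\|^2.$$
Hence $\|\Pi x\|\le h_0$ for a constant $h_0=O(1)$. Take $\theta_0\le1/h_0$ and write $Z=Z(h_0)$. On $Z$,
$$\|g\|\le C_2,\qquad\|Q\nabla^2f\,Q\|\le C_2\theta^2,\qquad\|Qg-r\|\le C_2\theta. \tag{3.5}$$

Number the iterations of the cycle from $1$, so that $x_1=0$. By (2.3), $\sum_i\|u_i\|\|s_i\|<2/\rho$, and each $\|u_i\|$ exceeds $\eta B\theta$. Take $B\ge2/(\rho\eta)$. Checking (3.4) for $x=x_{k+1}$, we obtain
$$\|r\|\le2\|u_i\|\ \text{ for all } i\le k\quad\Longrightarrow\quad x_{k+1}\in Z. \tag{3.6}$$

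*Part 3: The gradient differences.* Put $C_3=4(C_1+C_2)$ and $D=48\kappa C_3$. Let $x_k,x_{k+1}\in Z$, and write $s,y,u$ for $s_k,y_k,u_k$. Then $y=Gs$, where the mean Hessian $G$ satisfies the matrix bounds in (3.3) and (3.5).

Suppose that $\|\Pi s\|<D\theta\|s\|$. Then $s^Ty\le C_4\theta^2\|s\|^2$ with $C_4=2\kappa D^2+2C_1D+C_2$. By (2.3),
$$f_k-f_{k+1}\ge\frac{\rho(1-\sigma)\|u\|^2}{4C_4\theta^2}\ge\frac{\rho(1-\sigma)\eta^2B^2}{4C_4}.$$
For large $B$ this is at least $1$, which is impossible.

Therefore $\theta\|s\|\le\|\Pi s\|/D$. Splitting $s=\Pi s+Qs$, we get
$$\tfrac14\|\Pi s\|\le\|y\|\le3\kappa\|\Pi s\|,\qquad s^Ty\ge\tfrac14\|\Pi s\|^2,\qquad\|Qy\|\le(C_1+C_2)\theta\|\Pi s\|.$$
Let $\hat y=y/\|y\|$. As $u$ is parallel to $s$, we have proved
$$\|\Pi u\|\ge D\theta\|u\|,\qquad|\hat y^Tu|\ge\frac{\|\Pi u\|}{12\kappa},\qquad\|Q\hat y\|\le C_3\theta. \tag{3.7}$$

*Part 4: The conjugate directions.* Define
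$$q=\Big(1-\frac1{1152\kappa^2}\Big)^{1/2},\qquad e_1=C_2(1+C_3)\theta,\qquad e_{k+1}=e_k+2C_2C_3q^{k-1}\theta.$$
Then $e_k\le C_5\theta$ for all $k$, with $C_5\ge C_2$. Take $B\ge16C_5/\eta$, so that $C_5\theta\le\eta\varepsilon/16$.

We first show that $S$ does not undo the damping. Let $\|Qa-r\|\le C_5\theta$, $\|Qb-r\|\le C_5\theta$ and $\|a\|\ge\eta\varepsilon$. We claim that $S=S(a,b)$ satisfies
$$\|\Pi S\|^2\le\|\Pi a\|^2-\tfrac12\|a-S\|^2. \tag{3.8}$$
This is trivial if $S=a$. Otherwise $b^Ta<\|a\|^2/2$ and $S=a+\lambda(b-a)$ with $0<\lambda\le1$. Minimality of $\|S\|$ gives $S^T(a-S)\ge0$, whence
$$\|a\|^2-\|S\|^2\ge\|a-S\|^2,\qquad\|a\|^2-\|S\|^2\ge a^T(a-S)\ge\tfrac\lambda2\|a\|^2.$$
On the other hand,
$$\|Qa\|^2-\|QS\|^2\le2\lambda\|a\|\|Q(b-a)\|\le\tfrac\lambda4\|a\|^2\le\tfrac12\big(\|a\|^2-\|S\|^2\big).$$
Subtraction gives (3.8).

Let $m$ be the number of iterations made in Steps 1 and 2. We prove by induction that, for $k\le m$,
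$$x_k\in Z,\qquad\|\Pi u_k\|\le C_2q^{k-1},\qquad\|Qu_k-r\|\le e_k. \tag{3.9}$$
The case $k=1$ is clear. Assume (3.9) up to some $k\le m$. For $i\le k$ we have $\|r\|\le\|u_i\|+C_5\theta\le2\|u_i\|$. Hence $x_{k+1}\in Z$ by (3.6), and (3.7) holds for $u=u_k$.

Write $g,w,v,P$ for $g_{k+1},w_{k+1},v_{k+1},P_{k+1}$, and put $\tau=\hat y^Tw$. By (2.1), (3.5) and (3.8),
$$\|w\|\le\|u\|,\qquad\|Qw-r\|\le e_k,\qquad\|\Pi w\|^2\le\|\Pi u\|^2-\tfrac12\|u-w\|^2.$$
By (3.7), $|\tau|\le\|\Pi w\|+C_3\theta\|w\|\le2\|\Pi u\|$. Since $Pw=w-\tau\hat y$, this gives $\|QPw-r\|\le e_{k+1}$. Similarly $\|QPg-r\|\le C_2\theta+C_2C_3\theta=e_1$. Thus
$$\|Qv-r\|\le e_{k+1}, \tag{3.10}$$
whether or not $v$ is accepted.

If $v$ is accepted, then $\|Pw\|\ge\|v\|>\eta\varepsilon$, so (3.8) applies to the pair $Pw,Pg$. Consequently,
$$\begin{aligned}\|\Pi v\|^2&\le\|\Pi Pw\|^2=\|w\|^2-\tau^2-\|Qw-\tau Q\hat y\|^2\\&\le\|\Pi w\|^2-\tau^2+2C_3\theta|\tau|\|u\|\\&\le\|\Pi u\|^2-\tfrac12\big(\|u-w\|^2+\tau^2\big)+2C_3^2\theta^2\|u\|^2\\&\le\|\Pi u\|^2-\tfrac14(\hat y^Tu)^2+2C_3^2\theta^2\|u\|^2\ \le\ q^2\|\Pi u\|^2.\end{aligned}$$
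The last inequality uses (3.7) and $D=48\kappa C_3$. This completes the induction.

For $k=m$, (3.7) and (3.9) give $C_2q^{m-1}\ge D\theta\eta\varepsilon\ge\theta^2$. Hence $m=O(\ln(1/\theta))$. Since $K/\Lambda=\theta^{-2}$, a large $C_*$ ensures $m\le T$. So $v_{m+1}$ was rejected, and (3.10) and (3.5) yield
$$\|r\|\le2\eta\varepsilon,\qquad\|Qg\|\le3\eta\varepsilon=\rho\varepsilon/2\ \text{ on } Z. \tag{3.11}$$

*Part 5: The steepest descent steps.* By (3.6) and (3.11), all iterates of the cycle lie in $Z$. Let $x'$ be the last one. For $m<k\le m+T$, put
$$R_k=\sum_{i=k}^{m+T}\|g_i\|\|s_i\|.$$
The point $x''=Qx_k+\Pi x'$ lies in $Z$. By (3.3), $f(x'')\ge f_k-\|g_k\|^2$. By (3.11) and $\|g_i\|>\varepsilon$,
$$f(x')\ge f(x'')-\tfrac12\rho\varepsilon\|x'-x_k\|\ge f(x'')-\tfrac12\rho R_k.$$
But (1.1) gives $f_k-f(x')\ge\rho R_k$. Therefore $R_k\le2\|g_k\|^2/\rho$.

Moreover, (1.1) and (3.3) give $(1-\sigma)\|g_k\|\le2\kappa\|s_k\|$. It follows that
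$$R_{k+1}\le\Big(1-\frac{\rho(1-\sigma)}{4\kappa}\Big)R_k,\qquad R_{m+1}\le\frac1\rho,\qquad R_{m+T}\ge\frac{(1-\sigma)\theta^2}{2\kappa}.$$
Thus $T=O(\ln(1/\theta))$, which is false for large $C_*$. This contradiction completes the proof. □

Summing over the cycles gives the complexity bound.

**Theorem 3.** *Let $f$ be bounded below and satisfy Assumption 3.1 or 3.2, with the corresponding $\Lambda$. Put*
$$N_*=1+\frac{\Lambda\Delta}{c_*\varepsilon^2},\qquad T_*=C_*\ln\Big(2+\frac K\Lambda\Big).$$
*The following statements hold for every choice of Wolfe steps.*

*(a) If $T_j=T\ge T_*$ for all $j$, Algorithm 2.1 stops within $2TN_*$ iterations. For $T=\lceil T_*\rceil$ this is the order stated in (1.4).*

*(b) If $T_j$ is the largest power of two dividing $j$, it stops within $2J(1+\log_2J)$ iterations, where $J=2T_*N_*$.*

*Proof.* All iterates lie in $\Omega$. By Theorem 2, at most $N_*-1$ cycles with $T_j\ge T_*$ are completed. This proves (a).

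For (b), choose a power of two in $[T_*,2T_*]$. Every cycle whose index is a multiple of it has $T_j\ge T_*$, so at most $J$ cycles are started. Finally, $\sum_{j\le J}T_j\le J(1+\log_2J)$. □

The schedule in (b) is modeled on [16] and uses no information on $f$.

*Remark 1.* If $A(x)$ has rank at most one, the choice $T_j\equiv1$ already gives $O(T_*N_*)$ iterations. To see this, run the proof of Theorem 2 on $\lceil T_*\rceil$ consecutive cycles. The case $\Pi=0$ contradicts (3.7) at the first step. If $\Pi$ has rank one, then $\hat y^Tv=0$ and $\|Q\hat y\|\le C_3\theta$ imply $\|\Pi v\|\le2C_3\theta\|v\|$. By (3.7), no step along such a $v$ can occur within $Z$. Hence $v_2$ is rejected, (3.11) holds, and all iterates lie in $Z$. Every later $v_k$ is then rejected too, and Part 5 gives the contradiction.

*Remark 2.* Under Assumption 3.2 the bound is $1+L\Delta\varepsilon^{-2}+H^{1/2}\Delta\varepsilon^{-3/2}$, up to constants and logarithms. This is the order obtained in [5] with eigenvector computations. Algorithm 2.1 needs none, but unlike [5] our result requires the large eigenvalues to form one cluster at each point. A single large eigenvalue always does.

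We next apply Theorem 3 to the problem of minimizing $\varphi(x)$ subject to $c(x)=0$, where $c:\mathbb R^n\to\mathbb R^m$.

**Corollary 1.** *Let $\varphi$ and $c$ be $C^2$, let $\varphi$ be bounded below, and let $c(x_1)=0$. Suppose that the set $\{\varphi+\|c\|^2/2\le\varphi(x_1)\}$ is compact and that the Jacobian $c'$ has rank $m$ on it. Apply Algorithm 2.1, with $T_j=\lceil T_*\rceil$, to*
$$f=\varphi+\tfrac\nu2\|c\|^2,\qquad\nu\ge2,\quad0<\varepsilon\le1/2.$$
*It stops within $O((\varepsilon^{-2}+\nu^{1/3}\varepsilon^{-4/3})\ln\nu)$ iterations, with a constant independent of $\nu$ and $\varepsilon$. For $\nu=\varepsilon^{-2}$ it finds, in $O(\varepsilon^{-2}\ln(1/\varepsilon))$ iterations, a point $x$ and a multiplier $\lambda=\nu c(x)$ with*
$$\|\nabla\varphi(x)+c'(x)^T\lambda\|\le\varepsilon,\qquad\|c(x)\|=O(\varepsilon^2).$$

*Proof.* The given compact set contains $\Omega$ for every $\nu\ge2$. On a fixed compact neighborhood of it, the singular values of $c'$ lie in some interval $[a,b]$ with $a>0$. Take
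$$A=\nu\,c'^Tc',\qquad E=\nabla^2\varphi+\nu\sum_ic_i\nabla^2c_i,\qquad K=\nu a^2,\qquad\kappa=b^2/a^2.$$
The projector $\Pi=c'^T(c'c'^T)^{-1}c'$ is $C^1$ and independent of $\nu$. Moreover, $g=\nabla\varphi+\nu c'^Tc$ gives $\nu\|c\|\le(\|g\|+\|\nabla\varphi\|)/a$. Hence Assumption 3.1 holds with $L\ge1$ and $M$ independent of $\nu$. Also $\Delta\le\varphi(x_1)-\inf\varphi$. Theorem 3 gives the iteration count, and the bound on $\nu\|c\|$ gives the last assertion. □

For comparison, the proximal penalty method of [14] needs $\tilde O(\varepsilon^{-3})$ gradient steps for nonconvex constraints under a nonsingularity condition, in a setting that also allows inequalities. The order $\varepsilon^{-2}$ is known for methods that solve linear systems with the Jacobian [7]. Algorithm 2.1 sees only values and gradients of the penalty function.

## 4 Worst–Case Test Problems

In place of numerical experiments, we give test problems on which every line search method is provably slow.

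Call a step *monotone* if $f$ is nonincreasing along the segment from $x_k$ to $x_{k+1}$. The step to the first local minimizer on the ray is monotone. So is the step given by the smallest $\alpha>0$ with $g(x_k+\alpha d_k)^Td_k=\sigma g_k^Td_k$. The latter exists for every descent direction and satisfies the strong Wolfe conditions. A lower bound for monotone steps therefore applies to every method that must work with all strong Wolfe steps.

We count the segments of a descent path, as Jarre [9] did to obtain a bound exponential in the dimension for the Chebyshev–Rosenbrock function. Write $x=(t,p)\in\mathbb R^2$ and
$$f(t,p)=\varphi(t)+\tfrac K2c^2,\qquad c=p-\psi(t), \tag{4.1}$$
where $\varphi$ and $\psi$ are $C^2$. For $\gamma>0$ put
$$\ell=(\gamma/K)^{1/3},\qquad\Phi=\max\{|c|/\ell^2,\,2\}.$$

**Theorem 4.** *Suppose that $-\gamma\le\varphi'\le0$ and $|\psi''|\ge1/2$ on an interval $I$. A monotone step within $I\times\mathbb R$ increases $t/\ell+\Phi$ by at most $15$.*

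*Proof.* If $t$ does not increase, then $\varphi$ does not decrease. Hence $|c|$ does not increase, and the claim holds.

Otherwise regard $v=c/\ell^2$ as a function of $t/\ell$ along the segment. Then $|v''|\ge1/2$, and monotonicity of $f$ gives $vv'\le1$. The function $v$ has at most two monotone branches. On an interval of length $\lambda$ within a branch it varies by at least $\lambda^2/4$. So the set $\{|v|\le2\}$ consists of at most two intervals, of total length at most $8$. On this set $\Phi$ is constant.

The complement consists of at most three intervals. On one of length $\lambda$, the derivative of $\Phi=|v|$ is at most $1/2$ and changes monotonically at a rate at least $1/2$. Its mean is therefore at most $1/2-\lambda/4$. Hence $t/\ell+\Phi$ grows there by at most $\lambda(3/2-\lambda/4)\le9/4$. The total is at most $8+27/4<15$. □

For example, take Rosenbrock's function $(1-t)^2+\frac K2(p-t^2)^2$, started at $(-1,1)$. A descent path stays in $t\ge-1$, and $\|g\|\ge2/\sqrt5$ for $-1\le t\le0$. Theorem 4 with $\gamma=4$ shows that at least $K^{1/3}/24$ monotone steps are needed to reach $\|g\|\le1/2$. By Corollary 1, Algorithm 2.1 needs $O(K^{1/3}\ln K)$ iterations.

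The next theorem matches the dependence on $M$, $\Delta$ and $\varepsilon$ as well.

**Theorem 5.** *Let $M,\varepsilon>0$, $K\ge16000M\varepsilon$ and $\Delta_0\ge9\varepsilon/M$. There are a function on $\mathbb R^2$ and a starting point satisfying Assumption 3.1, with $\kappa=2$, $L=4M\varepsilon$ and $\Delta\le\Delta_0$, for which every sequence of monotone steps needs at least*
$$\frac{K^{1/3}(M\varepsilon)^{2/3}\Delta_0}{500\,\varepsilon^2}\ \ge\ \frac{\Lambda\Delta_0}{1000\,\varepsilon^2}$$
*steps to reach $\|g\|\le\varepsilon$.*

*Proof.* By the substitution $x\mapsto Mx$ we may assume $M=1$. Put $m=\lfloor\Delta_0/(9\varepsilon)\rfloor$ and $\gamma=2\varepsilon$. Then $\ell\le1/20$.

In (4.1) take $\psi(t)=\sin t$. Let $\varphi$ satisfy $0\le\varphi''\le4\varepsilon$, with $\varphi'=-2\varepsilon$ for $t\le m\pi$ and $\varphi'=0$ for $t\ge m\pi+1$. Start at the origin. Then $\Delta\le2\varepsilon(m\pi+1)\le\Delta_0$.

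The matrix $A=K\nabla c\nabla c^T$ has its nonzero eigenvalue in $[K,2K]$. Its range is spanned by $(-\cos t,1)$ and turns at a rate at most one. The only nonzero entry of $E$ is $\varphi''+Kc\sin t$, and $|Kc|=|\partial f/\partial p|\le\|g\|$. So Assumption 3.1 holds.

For $t\le m\pi$ we have $g^T(1,\cos t)^T=-2\varepsilon$, whence $\|g\|\ge\sqrt2\varepsilon$. A successful path of $N$ monotone steps must therefore cross the strips
$$[i\pi+\pi/6,\ i\pi+5\pi/6]\times\mathbb R,\qquad i=0,\dots,m-1.$$
Let $b_i$ be its first point on the right boundary of strip $i$. Let $a_i$ be its last point on the left boundary before $b_i$. The part of the path from $a_i$ to $b_i$ lies in the strip. If this part has $N_i$ segments, then $\sum_iN_i\le N+m$, and Theorem 4 gives
$$\frac{2\pi}{3\ell}+\Phi(b_i)-\Phi(a_i)\le15N_i. \tag{4.2}$$

Let $b_{-1}$ be the origin. From $b_{i-1}$ to $a_i$ the net increase of $t$ is at most $\pi/3$, and $f$ does not increase. Since $K\ell^4=\gamma\ell$, this yields $\Phi(a_i)^2\le\Phi(b_{i-1})^2+2\pi/(3\ell)$. As $\Phi\ge2$, we get
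$$\Phi(a_i)-\Phi(b_{i-1})\le\frac\pi{6\ell}.$$
Add these inequalities to (4.2), and use $\Phi(b_{m-1})\ge2=\Phi(b_{-1})$. The result is $m\pi/(2\ell)\le15(N+m)$. Hence
$$N\ge\frac m{20\ell}\ge\frac{\Delta_0}{360\,\varepsilon}\Big(\frac K{2\varepsilon}\Big)^{1/3}\ge\frac{K^{1/3}\Delta_0}{500\,\varepsilon^{4/3}}.$$
Finally, $\Lambda=5\varepsilon+K^{1/3}\varepsilon^{2/3}\le2K^{1/3}\varepsilon^{2/3}$. □

The remaining term $L\Delta/\varepsilon^2$ in (1.4) is not caused by stiffness. That many gradient evaluations are needed already when $A=0$ [1].

*Remark 3.* Approximate conjugacy is also necessary. Take the same $\varphi$ with $\psi=0$, start at $(0,2\varepsilon/K)$ with $d_1=-g_1$, and use monotone steps. Suppose that $|d_k^Ty_{k-1}|\ge\chi\|d_k\|\|y_{k-1}\|$ for all $k\ge2$, where $0<\chi\le1/\sqrt2$.

While $t\le m\pi$, each $y_{k-1}$ is parallel to the $p$–axis, so every step that increases $t$ has $|dp/dt|\ge\chi$. Along such a step $Kp\,dp/dt\le2\varepsilon$, and the other steps do not increase $|p|$. Hence $|p|$ never exceeds $2\varepsilon/(K\chi)$, and each step advances $t$ by at most $4\varepsilon/(K\chi^2)$. Order $\chi^2K\Delta_0/\varepsilon^2$ iterations are then required. A fixed conjugacy defect thus forces linear growth in $K$.

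## 5 Conclusions

The descent and conjugacy conditions combined in [6] can give a three–term method the efficiency that motivated them. For functions with one turning cluster of stiff eigenvalues, Algorithm 2.1 has an iteration count of order $K^{1/3}$, up to logarithms, under every Wolfe line search. No choice of directions can guarantee a smaller power of $K$ for all strong Wolfe steps.

The upper bounds concern Algorithm 2.1, and we make no claim about the complexity of the original NPRP method. They count line searches, not the evaluations made inside them. The lower bounds concern monotone steps and do not cover methods that deliberately cross higher ground. We do not know whether the logarithm multiplying $K^{1/3}$ can be removed, or whether a three–term method can handle several stiff clusters under arbitrary Wolfe steps.

## References

[1] Y. Carmon, J.C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, **184**:71–120, 2020.

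[2] R. Chan–Renous-Legoubin and C.W. Royer. A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression. *EURO Journal on Computational Optimization*, **10**:100044, 2022.

[3] Y.H. Dai and L.Z. Liao. New conjugacy conditions and related nonlinear conjugate gradient methods. *Applied Mathematics and Optimization*, **43**:87–101, 2001.

[4] S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.

[5] N. Doikov, S.U. Stich and M. Jaggi. Spectral preconditioning for gradient methods on graded non-convex functions. arXiv:2402.04843.

[6] X.L. Dong, H.W. Liu, Y.B. He, S. Babaie-Kafaki and R. Ghanbari. A new three–term conjugate gradient method with descent direction for unconstrained optimization. *Mathematical Modelling and Analysis*, **21**:399–411, 2016.

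[7] F. Goyens, A. Eftekhari and N. Boumal. Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian. *Journal of Optimization Theory and Applications*, **201**:1198–1228, 2024.

[8] M.R. Hestenes and E. Stiefel. Methods of conjugate gradients for solving linear systems. *Journal of Research of the National Bureau of Standards*, **49**:409–436, 1952.

[9] F. Jarre. On Nesterov's smooth Chebyshev–Rosenbrock function. *Optimization Methods and Software*, **28**:478–484, 2013.

[10] S. Karimi and S.A. Vavasis. Nonlinear conjugate gradient for smooth convex functions. arXiv:2111.11613.

[11] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. In *Conference on Learning Theory*, 2022.

[12] M.A. Krasnosel'skii and S.G. Krein. An iteration process with minimal residuals. *Matematicheskii Sbornik*, **31**:315–334, 1952.

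[13] C. Lemaréchal. An extension of Davidon methods to non differentiable problems. *Mathematical Programming Study*, **3**:95–109, 1975.

[14] Q. Lin, R. Ma and Y. Xu. Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization. *Computational Optimization and Applications*, **82**:175–224, 2022.

[15] Y. Liu, H. Zhao, Y. Xu, P. Yue and C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218.

[16] M. Luby, A. Sinclair and D. Zuckerman. Optimal speedup of Las Vegas algorithms. *Information Processing Letters*, **47**:173–180, 1993.

[17] D.G. Luenberger. Convergence rate of a penalty-function scheme. *Journal of Optimization Theory and Applications*, **7**:39–51, 1971.

[18] L. Nazareth. A conjugate direction algorithm without line searches. *Journal of Optimization Theory and Applications*, **23**:373–387, 1977.

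[19] Yu. Nesterov and B.T. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, **108**:177–205, 2006.

[20] P. Wolfe. A method of conjugate subgradients for minimizing nondifferentiable functions. *Mathematical Programming Study*, **3**:145–173, 1975.

[21] L. Zhang, W. Zhou and D.H. Li. A descent modified Polak–Ribière–Polyak conjugate gradient method and its global convergence. *IMA Journal of Numerical Analysis*, **26**:629–640, 2006.
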